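\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title[Martingale transport with a continuum of marginals]{Martingale optimal transport on the real line with a continuum of marginals: projection and continuity in calendar spreads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
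A real-valued process $X$ whose marginals increase in convex order can be causally coupled to a martingale $Y$ with the same marginals, with an error that is controlled by the total drift $\epsilon$ of $X$ and does not depend on the set of dates. If $X$ lives in an interval of length $L$, then $\E|X_t-Y_t|^2\le L\epsilon$ for all $t$. We use this to prove that martingale optimal transport with a continuum of marginals is stable if the marginals converge and their calendar spreads converge in total variation, with the supremum norm in the strike. This holds for continuous costs of $p$-th order growth on an $L^p$-space of paths. For bounded supports and $L^2$-Lipschitz costs the value is H\"older continuous with the optimal exponent $1/2$. In contrast, at a continuous flow with bounded support, stability for all costs under uniform convergence of the marginals holds only if the flow admits a single martingale.
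\end{abstract}
\maketitle

\section{Introduction: Martingale optimal transport with arbitrarily many dates}

Martingale optimal transport (MOT) goes back to \cite{BHP,GHT}. It asks for the extreme prices of a path-dependent claim among all martingale models that reproduce given prices of vanilla options. If these options are quoted for a set of maturities $\T\subseteq[0,1]$, they determine a \emph{peacock}, that is, a family $\mu=(\mu_t)_{t\in\T}$ of laws on $\R$ increasing in convex order. Writing $\M(\mu)$ for the set of martingales with these marginals, the problem is
\begin{equation}\label{eq:mot}
C(\mu):=\inf_{X\in\M(\mu)}\E[c(X)].
\end{equation}
The case $\T=[0,1]$ corresponds to calibration to a whole volatility surface. Here $\M(\mu)$ is non-empty by Kellerer's theorem \cite{Kel}, and problems of the form \eqref{eq:mot} have been studied in \cite{HTT,KTT,GTT,BHJ}.

Since $\mu$ is only ever known approximately, one needs to know whether $C(\mu)$ depends continuously on it. For two dates this was proved by Wiesel \cite{W} and by Backhoff-Veraguas and Pammer \cite{BP}, after a result for smooth costs in \cite{GO}. It has since been strengthened to approximation in the adapted weak topology \cite{BJMP}, also in the presence of additional information \cite{JP}. In higher dimensions continuity fails in general \cite{BrJ}; see \cite{MW} for recent positive results. For a continuum of marginals, Lowther \cite{Low} proved that one distinguished Markov martingale depends continuously on a continuous peacock, and compactness gives semicontinuity of the value, as in \cite{GTT}. We know of no earlier general continuity result for the whole set $\M(\mu)$, or for $C(\mu)$, in this setting.

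The proof in \cite{W} rests on a projection estimate: a coupling of two laws in convex order whose drift $\epsilon$ is small is close to a martingale coupling of the same laws. The distance can be of order $\sqrt\epsilon$. Spreading a total drift $\epsilon$ over $N$ periods and adding up the errors therefore leads to $\sqrt{N\epsilon}$, which gives no information in continuous time. Our first main result removes the dependence on the dates. For any $\T$, and any process $X$ whose marginals form a peacock $\mu$ on an interval of length $L$, we construct $Y\in\M(\mu)$ with
\begin{equation}\label{eq:intro1}
\sup_{t\in\T}\E|X_t-Y_t|^2\le L\,\sup_{t_0<\dots<t_N}\sum_{k}\E\big|\E[X_{t_{k+1}}-X_{t_k}\,|\,X_{t_0},\dots,X_{t_k}]\big|.
\end{equation}
Thus the martingale whose existence is asserted by Kellerer's theorem can be found near any approximate solution, if one does not insist on the Markov property.

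Our second main result transfers martingales from one peacock to another. For bounded supports and costs that are $1$-Lipschitz on an $L^2$-space of paths, it gives
\begin{equation}\label{eq:intro2}
|C(\mu)-C(\nu)|\le(1+\sqrt2)\sqrt{L\,\D(\mu,\nu)}.
\end{equation}
Here $\D$ measures the total variation in maturity of the difference of the two option price surfaces, with the supremum norm in the strike. For unbounded marginals we obtain a qualitative continuity theorem. Some control of this kind is needed. With uniform convergence of marginals in place of $\D$, continuity fails for some cost at every continuous peacock with bounded support that admits more than one martingale.

The idea behind \eqref{eq:intro1} comes from the exchange algorithm in \cite[Section 5]{W}. That algorithm passes an error in the barycentres along a chain of conditional laws, and long chains are what make the repair expensive. However, each intermediate law keeps its mean and only has its outermost mass moved inwards. Such a contraction is free for the barycentric transport cost of \cite{GRST}. We prove that, for this cost, the repair costs \emph{exactly} the drift. Errors then add up linearly over the periods, and the square root is taken only once. The resulting coupling is causal, and we show that no such estimate holds for the bicausal couplings which define the nested distance. For one-period projections in the nested distance see \cite{W,JM}, and \cite{BWZZ} for the problem without marginal constraints.

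Section \ref{sec:main} contains all statements. Section \ref{sec:generic} lists auxiliary facts, whose proofs are in the appendix. We prove the one-period identity in Section \ref{sec:one}, the projection theorem in Section \ref{sec:proj} and the transfer theorem in Section \ref{sec:transfer}. The remaining proofs are in Section \ref{sec:rest}.

\section{Main results}\label{sec:main}

\subsection{Notation}
We write $\mathcal P_p(\R)$ for the laws with finite $p$-th moment, $W_p$ for the Wasserstein distance and $\preceq_c$ for the convex order. For $\alpha,\beta\in\mathcal P_1(\R)$ set
\[
u_\alpha(K):=\int|x-K|\,\alpha(dx),\qquad d(\alpha,\beta):=\sup_{K\in\R}\big(u_\alpha(K)-u_\beta(K)\big).
\]
A function $u$ is the potential $u_\alpha$ of a law with mean $a$ if and only if it is convex and $u(K)-|K-a|\to0$ as $|K|\to\infty$. We have $0\le d\le W_1$, and $d(\alpha,\beta)=0$ if and only if $\alpha\preceq_c\beta$. The letter $I$ denotes a compact interval of length $|I|>0$, and $x^I$ is the point of $I$ closest to $x$.

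The set of dates $\T$ is any subset of $[0,1]$ containing $0$ and $1$. A \emph{process} is a family $X=(X_t)_{t\in\T}$ of integrable real random variables, with natural filtration $(\F^X_t)$. We identify it with its law on the product $\sigma$-field of $\R^\T$. A peacock is a family $\mu=(\mu_t)_{t\in\T}$ in $\mathcal P_1(\R)$ with $\mu_s\preceq_c\mu_t$ for $s\le t$. The set of processes with marginals $\mu$ is $\Pi(\mu)$, and $\M(\mu)\subseteq\Pi(\mu)$ is the subset of martingales. The \emph{total drift} of $X$ up to time $t$ is
\[
\epsilon_t(X):=\sup\sum_{k=0}^{N-1}\E\big|\E[X_{t_{k+1}}-X_{t_k}\,|\,X_{t_0},\dots,X_{t_k}]\big|,
\]
where the supremum runs over all $0=t_0<\dots<t_N\le t$ in $\T$. By the tower property the sum increases when dates are added. If $X$ is a martingale plus a process $A$ of finite variation, then $\epsilon_t(X)$ is at most the expected variation of $A$ on $[0,t]$.

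A coupling $(X,Y)$ of two processes is \emph{causal} if, for every $t$, the $\sigma$-field $\F^Y_t$ is conditionally independent of $X$ given $\F^X_t$. It is \emph{bicausal} if $(Y,X)$ is causal too.

\subsection{Projection on to $\M(\mu)$: an identity for one period}
In the following statement $U$ is the past, $y(U)$ is the required barycentre and $\xi$ is the next value of the process, which has to be corrected.

\begin{proposition}\label{prop:one}
Let $U$ be a random vector, and let $\xi$ and $y(U)$ be integrable real random variables with $\Law(y(U))\preceq_c\Law(\xi)$. On an extension of the probability space there is a random variable $\eta$ such that $\Law(\eta)=\Law(\xi)$, $\E[\eta\,|\,U]=y(U)$ and
\begin{equation}\label{eq:one}
\E\big|\E[\xi\,|\,U,\eta]-\eta\big|=\E\big|\E[\xi\,|\,U]-y(U)\big|.
\end{equation}
\end{proposition}

With $\E|\xi-\eta|$ on the left and $y(U)=U$, this identity is proved in \cite[Proposition 2.4]{W} under a barycentre dispersion assumption, and it is false in general. The identity \eqref{eq:one} needs no such assumption. Moreover, its two sides have the same form, so it can be iterated without loss.

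\subsection{Projection on to $\M(\mu)$: arbitrary sets of dates}

\begin{theorem}\label{thm:proj}
Let $\mu$ be a peacock and $X\in\Pi(\mu)$. There is a causal coupling $(X,Y)$ with $Y\in\M(\mu)$ and $Y_0=X_0$ such that, for all $t\in\T$ and all compact intervals $I$,
\begin{align}
\E\big|\E[X_t\,|\,\F^Y_t]-Y_t\big|&\le\epsilon_t(X),\label{eq:proj1}\\
\E|X_t^I-Y_t^I|^2&\le|I|\,\epsilon_t(X).\label{eq:proj2}
\end{align}
\end{theorem}

For bounded supports this is \eqref{eq:intro1}. In general, given $\delta>0$, choose $R>0$ with $\int(|x|-R)^+\mu_1(dx)\le\delta/4$. Taking $I=[-R,R]$ yields
\[
\sup_{t\in\T}\E|X_t-Y_t|\le\sqrt{2R\,\epsilon_1(X)}+\frac\delta2\le\frac R\delta\,\epsilon_1(X)+\delta .
\]
For $\T=\{0,1\}$ the left side dominates the nested $1$-Wasserstein distance, because $Y_0=X_0$. We thus recover \cite[Theorem 2.8]{W}.

The constant in \eqref{eq:proj2} is optimal, as \cite[Example 2.10]{W} shows. There $X_0$ is uniform on $\{1,\dots,n\}$, and $X_1$ results from a symmetric $\pm1$ step which is suppressed if it leaves this set. Necessarily $Y_1=Y_0=X_0$. We have $\epsilon_1(X)=1/n$, and for $I=[1,n]$ both sides of \eqref{eq:proj2} equal $(n-1)/n$.

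In financial terms, Theorem \ref{thm:proj} bounds the cost of a position limit independently of the number of trading dates.

\begin{corollary}\label{cor:hedge}
Let $\T=\{t_0<\dots<t_N\}$ and let $\mu$ be a peacock supported in $I$. Let $c$ be $1$-Lipschitz on $L^2(m)$ for a probability measure $m$ on $\T$. For every $\kappa>0$,
\[
C(\mu)-\frac{|I|}{4\kappa}\le\inf_{X\in\Pi(\mu)}\big(\E[c(X)]+\kappa\,\epsilon_1(X)\big)\le C(\mu).
\]
The middle term equals the supremum of $\sum_k\int\psi_k\,d\mu_{t_k}$ over all continuous $\psi_k,H_k$ with $|H_k|\le\kappa$ and
\[
\sum_{k=0}^N\psi_k(x_k)+\sum_{k=0}^{N-1}H_k(x_0,\dots,x_k)(x_{k+1}-x_k)\le c(x)\qquad\text{on }I^{N+1}.
\]
\end{corollary}

Causality cannot be strengthened to bicausality, even at the price of a worse modulus.

\begin{proposition}\label{prop:nested}
There are $[0,1]$-valued processes $X^n$, each with finitely many dates, whose marginals form peacocks $\mu^n$, such that $\epsilon_1(X^n)\to0$ and
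\[
\liminf_{n\to\infty}\ \inf\big\{\E|X^n_1-Y_1|^2:\ (X^n,Y)\text{ bicausal},\ Y\in\M(\mu^n)\big\}\ge\frac1{12}.
\]
\end{proposition}

\subsection{Continuity of MOT}
For $s<t$, the number $u_{\mu_t}(K)-u_{\mu_s}(K)$ is twice the price of a calendar spread of calls with strike $K$. We measure by how much the spreads of one peacock fall short of those of another.

\begin{definition}\label{def:delta}
For peacocks $\mu,\nu$ put $w_t:=u_{\mu_t}-u_{\nu_t}$ and
\[
\Delta_t(\mu,\nu):=\sup\sum_{k=0}^N\ \sup_{K\in\R}\big(w_{t_k}(K)-w_{t_{k-1}}(K)\big),\qquad w_{t_{-1}}:=0,
\]
where the outer supremum runs over all $0=t_0<\dots<t_N\le t$ in $\T$. We set $\D(\mu,\nu):=\max\{\Delta_1(\mu,\nu),\Delta_1(\nu,\mu)\}$.
\end{definition}

All summands are non-negative, and $d(\mu_t,\nu_t)\le\Delta_t(\mu,\nu)$. For finite $\T$ we have $\D(\mu,\nu)\le2\sum_tW_1(\mu_t,\nu_t)$. If $\T=[0,1]$ and Dupire's formula holds in the form $\partial_tu_{\mu_t}=\sigma_t^2p_t$ and $\partial_tu_{\nu_t}=\tilde\sigma_t^2\tilde p_t$, with local volatilities $\sigma,\tilde\sigma$ and densities $p,\tilde p$, then
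\[
\D(\mu,\nu)\le W_1(\mu_0,\nu_0)+\int_0^1\|\sigma_t^2p_t-\tilde\sigma_t^2\tilde p_t\|_\infty\,dt .
\]
For the marginals of $\sigma B$ and $\tilde\sigma B$, with $B$ a Brownian motion and constants $\sigma,\tilde\sigma>0$, this gives $\D\le|\sigma-\tilde\sigma|$.

\begin{theorem}\label{thm:transfer}
Let $\mu,\nu$ be peacocks and $X\in\M(\mu)$. There is a coupling $(X,Y)$ with $Y\in\M(\nu)$ such that, for all $t\in\T$ and all compact intervals $I$,
\begin{equation}\label{eq:transfer}
\big(\E|X^I_t-Y^I_t|^2\big)^{1/2}\le\sqrt{|I|\,\Delta_t(\mu,\nu)}+\sqrt{|I|\big(\Delta_t(\mu,\nu)+d(\nu_t,\mu_t)\big)}.
\end{equation}
The right side is at most $(1+\sqrt2)\sqrt{|I|\,\D(\mu,\nu)}$.
\end{theorem}

No irreducibility, density or time regularity is assumed. Whenever we speak of the value $C(\mu)$, we take either $\T$ finite, or $\T=[0,1]$ and $t\mapsto\mu_t$ weakly right-continuous. In the second case every element of $\M(\mu)$ has a c\`adl\`ag version, which we use. We fix a Borel probability measure $m$ on $\T$ and regard paths as elements of $L^p(m)$. Since $m$ may have atoms, costs on $L^p(m)$ can depend both on time averages and on the values at individual dates.

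\begin{corollary}\label{cor:holder}
If $\mu,\nu$ are supported in an interval of length $L$ and $c$ is $1$-Lipschitz on $L^2(m)$, then \eqref{eq:intro2} holds. The exponent $1/2$ cannot be increased, even for two dates.
\end{corollary}

For qualitative continuity only the shortfall of the approximating spreads matters, and we may change time.

\begin{theorem}\label{thm:cont}
Let $p\ge1$ and let $\mu,\mu^n$ be peacocks in $\mathcal P_p(\R)$, right-continuous if $\T=[0,1]$, with $W_p(\mu^n_t,\mu_t)\to0$ for all $t$. Assume that there are non-decreasing maps $\theta_n:\T\to\T$, for instance the identity, such that $W_1(\mu_{\theta_n(t)},\mu_t)\to0$ for all $t$ and
\begin{equation}\label{eq:cond}
\Delta_1(\mu\circ\theta_n,\mu^n)\to0 .
\end{equation}
Then the following hold.
\begin{enumerate}[(i)]
\item Every $X\in\M(\mu)$ is the limit in finite-dimensional distributions of a sequence $Y^n\in\M(\mu^n)$.
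\item $C(\mu^n)\to C(\mu)$ for every continuous $c:L^p(m)\to\R$ such that $c(x)/(1+\|x\|_{L^p(m)}^p)$ is bounded.
\end{enumerate}
\end{theorem}

For finite $\T$, condition \eqref{eq:cond} is automatic with $\theta_n=\mathrm{id}$. Hence Theorem \ref{thm:cont} contains \cite[Theorem 2.11]{W}.

The time changes allow us to treat discretisations. Let $\mu$ be a weakly continuous peacock on $[0,1]$, and let $\mu^n$ be a right-continuous peacock which changes only at the dates $k/n$, all with support in $I$. If
\[
n\,\max_{0\le k\le n}\|u_{\mu^n_{k/n}}-u_{\mu_{k/n}}\|_\infty\to0,
\]
then the theorem applies with $\theta_n(t)=\lfloor nt\rfloor/n$. So the $n$-period problems converge to the continuous-time problem whenever their option prices are accurate to $o(1/n)$.

\subsection{Limits of the continuity theorem}
The variation in time cannot be replaced by a supremum in time.

\begin{theorem}\label{thm:rigid}
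Let $\T=[0,1]$ and let $\mu$ be a weakly continuous peacock supported in $I$. The following are equivalent.
\begin{enumerate}[(i)]
\item $C(\mu^n)\to C(\mu)$ for all Lipschitz costs depending on finitely many dates, and all weakly continuous peacocks $\mu^n$ supported in $I$ with $\sup_tW_1(\mu^n_t,\mu_t)\to0$.
\item $\M(\mu)$ has exactly one element.
\end{enumerate}
\end{theorem}

Two further natural strengthenings are also false.

\begin{proposition}\label{prop:limits}
Let $\T=[0,1]$. Even for peacocks with a common compact support, Theorem \ref{thm:cont}(ii) fails
\begin{enumerate}[(i)]
\item if the supremum over $K$ in Definition \ref{def:delta} is replaced by the norm of $L^q(dK)$, for any $1\le q<\infty$;
\item if $c$ is only assumed to be Lipschitz for the uniform norm on paths.
\end{enumerate}
\end{proposition}

We do not claim that \eqref{eq:cond} is necessary along a given sequence, nor that our constructions preserve continuity of paths. We also leave open whether Theorem \ref{thm:proj} has an analogue for $\E\sup_t|X_t-Y_t|$.

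\section{Generic results on couplings and limits}\label{sec:generic}

The first lemma turns an estimate on barycentres into an estimate on distances.

\begin{lemma}\label{lem:dist}
Let $\xi,\eta$ have laws $\alpha,\beta\in\mathcal P_1(\R)$, and let $a:=\E|\E[\xi\,|\,\eta]-\eta|$. Then
\[
\E|\xi^I-\eta^I|^2\le|I|\,a+\int_I(u_\alpha-u_\beta)\,dK\le|I|\big(a+d(\alpha,\beta)\big).
\]
\end{lemma}

The second is a measurable version of the quantitative Strassen theorem of \cite{GRST}.

\begin{lemma}\label{lem:strassen}
There is a Borel map $\gamma$ which assigns to $\alpha,\beta\in\mathcal P_1(\R)$ a coupling $\gamma(\alpha,\beta)$ of $\alpha$ and $\beta$, such that $\E|\E[\eta\,|\,\xi]-\xi|\le d(\alpha,\beta)$ if $(\xi,\eta)$ has law $\gamma(\alpha,\beta)$.
\end{lemma}

We equip laws on a product space $\R^J$ with the topology of weak convergence of finite-dimensional distributions.

\begin{lemma}\label{lem:compact}
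For each $j\in J$ let $\mathcal Q_j$ be a weakly compact set of laws on $\R$. The set of laws on $\R^J$ whose $j$-th marginal lies in $\mathcal Q_j$ for all $j$ is compact.
\end{lemma}

\begin{lemma}\label{lem:cost}
Let $\mu,\mu^n$ and $c$ be as in Theorem \ref{thm:cont}, without assuming \eqref{eq:cond}, and let $Y^n\in\M(\mu^n)$. Then $(Y^n)$ has a convergent subnet. The limit $Y$ of any convergent subnet lies in $\M(\mu)$, and $\E[c(Y^n)]\to\E[c(Y)]$ along it.
\end{lemma}

The last lemma is a part of the irreducible decomposition of \cite{BJ}.

\begin{lemma}\label{lem:forced}
Let $Y\in\M(\mu)$, $s<t$ and $O:=\{u_{\mu_s}<u_{\mu_t}\}$. Then $Y_t=Y_s$ a.s.\ on $\{Y_s\notin O\}$. If $O$ is bounded and $\mu_t(O)=0$, then the conditional law of $Y_t$ given $\F^Y_s$ is a function of $Y_s$ which depends only on $O$.
\end{lemma}

\section{Proof of Proposition \ref{prop:one}}\label{sec:one}

Denote the right side of \eqref{eq:one} by $e$. If $\E[\eta\,|\,U]=y(U)$, then the left side is at least $e$ by the tower property. We therefore only need to find an admissible $\eta$ for which it is at most $e$.

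\subsection{Proof of Proposition \ref{prop:one} for finitely supported laws}
We argue by duality. The main step removes the convex envelope from a dual variable. Subtracting a convex function from dual variables is a device used in \cite{BNT,BLO}, and related facts about convex envelopes appear in \cite{BHN}.

\begin{lemma}\label{lem:env}
Let $S\subseteq\R$ be finite and $\psi:S\to\R$. Let $\chi$ be the largest convex function on $\operatorname{conv}S$ with $\chi\le\psi$ on $S$. Let $y\in\operatorname{conv}S$ and $H\in\R$, and let $\phi:\R\to\R$ be convex and $1$-Lipschitz with
\begin{equation}\label{eq:envhyp}
\phi(z)+\psi(z)\ge H(z-y)\qquad\text{for all }z\in S.
\end{equation}
Then there is $b\in[-1,1]$ such that
\begin{equation}\label{eq:envconc}
\phi(z)+\psi(z)\ge\chi(z)-\chi(y)+b(z-y)\qquad\text{for all }z\in S.
\end{equation}
\end{lemma}

\begin{proof}
If $\phi(y)\ge-\chi(y)$, take a subgradient $b$ of $\phi$ at $y$ and use $\psi\ge\chi$.

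Now assume $\phi(y)<-\chi(y)$. Call $z\in S$ a contact point if $\psi(z)=\chi(z)$. The extreme points of $S$ are contact points, and by \eqref{eq:envhyp} the point $y$ is not one. Hence $z_-<y<z_+$ for two consecutive contact points, and $\chi$ is affine on $[z_-,z_+]$. Let
\[
\lambda(z)=-\chi(y)+b(z-y)
\]
be the affine function which agrees with $H(z-y)-\chi(z)$ on this interval. We have to show that $\phi+\psi-\chi\ge\lambda$ on $S$ and that $|b|\le1$.

On $S\cap[z_-,z_+]$ the inequality is \eqref{eq:envhyp}. In particular $\phi(z_\pm)\ge\lambda(z_\pm)$, whereas $\phi(y)<\lambda(y)$. As $\phi-\lambda$ is convex, we get $\phi\ge\lambda$ outside $(z_-,z_+)$. Together with $\psi\ge\chi$ this gives the inequality on the rest of $S$. Finally,
\[
b(z_\pm-y)=\lambda(z_\pm)-\lambda(y)<\phi(z_\pm)-\phi(y)\le|z_\pm-y|,
\]
so that $|b|<1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one} when $U$ and $\xi$ take finitely many values]
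Let $S$ be the support of $\Law(\xi)$. By the convex order, $y(U)\in\operatorname{conv}S$. The conditional laws of an $S$-valued random variable $\eta$ given $(U,\xi)$ form a compact convex set. For functions $h,\psi,H$ with $|h|\le1$, put
\[
\mathcal L(\eta;h,\psi,H):=\E\big[h(U,\eta)(\eta-\xi)+\psi(\eta)-\psi(\xi)-H(U)(\eta-y(U))\big].
\]
The supremum over $(h,\psi,H)$ equals the left side of \eqref{eq:one} if $\Law(\eta)=\Law(\xi)$ and $\E[\eta\,|\,U]=y(U)$, and is infinite otherwise. As $\mathcal L$ is affine in the conditional law and in $(h,\psi,H)$, the minimax theorem reduces the claim to showing that $\min_\eta\mathcal L\le e$ for each fixed $(h,\psi,H)$.

Minimising pointwise gives $\min_\eta\mathcal L=-\E[\phi_U(\xi)+\psi(\xi)]$, where
\[
\phi_u(x):=\max_{z\in S}\big\{h(u,z)(x-z)-\psi(z)+H(u)(z-y(u))\big\}.
\]
The function $\phi_u$ is convex and $1$-Lipschitz. Taking $z=x$ shows that it satisfies \eqref{eq:envhyp} with $H=H(u)$ and $y=y(u)$. Let $b(u)\in[-1,1]$ be given by Lemma \ref{lem:env}. The envelope $\chi$ does not depend on $u$, so
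\[
\min_\eta\mathcal L\le\E\big[\chi(y(U))-\chi(\xi)\big]-\E\big[b(U)(\xi-y(U))\big].
\]
The first term is non-positive by the convex order, and the second is at most $e$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:one} for general laws}
\begin{proof}
By Strassen's theorem \cite{Str} there is, on an extension, a random variable $\xi'$ with the law of $\xi$ and $\E[\xi'\,|\,U]=y(U)$. Choose Borel maps $q_n,r_n$ with finite range such that $q_n(x)\to x$, $|q_n(x)|\le|x|$ and $r_n(u)\to u$. Set
\[
U_n:=r_n(U),\qquad\xi_n:=q_n(\xi),\qquad y_n(U_n):=\E[q_n(\xi')\,|\,U_n].
\]
Jensen's inequality gives $\Law(y_n(U_n))\preceq_c\Law(\xi_n)$, so the finite case provides $\eta_n$. For continuous $g,h$ bounded by $1$ we have
\begin{align*}
\E[g(U_n)\eta_n]&=\E[g(U_n)q_n(\xi')]\longrightarrow\E[g(U)y(U)],\\
\E[h(U_n,\eta_n)(\xi_n-\eta_n)]&\le\E\big|\E[q_n(\xi)-q_n(\xi')\,|\,U_n]\big|\le e+2\,\E|q_n(\xi)-\xi|\longrightarrow e.
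\end{align*}
The triples $(U_n,\xi_n,\eta_n)$ are tight, and $(\xi_n)$ and $(\eta_n)$ are uniformly integrable. A subsequence converges in law to a triple $(U,\xi,\eta)$ with $\Law(\eta)=\Law(\xi)$. In the limit, the first line gives $\E[\eta\,|\,U]=y(U)$. The second gives $\E[h(U,\eta)(\xi-\eta)]\le e$, and we take the supremum over $h$.
\end{proof}

\section{Proof of Theorem \ref{thm:proj}}\label{sec:proj}

Since $X_t$ and $Y_t$ have the same law, \eqref{eq:proj2} follows from \eqref{eq:proj1} and Lemma \ref{lem:dist}. It remains to construct a coupling that satisfies \eqref{eq:proj1}.

\subsection{Proof of Theorem \ref{thm:proj} for finitely many dates}\label{sec:projfinite}
\begin{proof}
Let the dates be $0=t_0<\dots<t_N$, and write $X_k$ for $X_{t_k}$. Take independent uniform random variables $V_1,\dots,V_N$, independent of $X$, and set $Y_0:=X_0$. We construct $Y_k$ inductively as a function of $X_0,\dots,X_k,V_1,\dots,V_k$, with law $\mu_{t_k}$, and keep track of
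\[
e_k:=\E\big|\E[X_k\,|\,Y_0,\dots,Y_k]-Y_k\big|.
\]

Given $Y_0,\dots,Y_k$, apply Proposition \ref{prop:one} with $U=(Y_0,\dots,Y_k)$, $y(U)=Y_k$ and $\xi=X_{k+1}$. This is possible because $\mu_{t_k}\preceq_c\mu_{t_{k+1}}$. Only the joint law of $(U,\xi,\eta)$ matters, so we can realise $Y_{k+1}:=\eta$ as a Borel function of $(U,X_{k+1},V_{k+1})$. It has law $\mu_{t_{k+1}}$ and conditional mean $Y_k$ given $U$. By \eqref{eq:one},
\begin{align*}
e_{k+1}=\E\big|\E[X_{k+1}\,|\,U]-Y_k\big|&\le e_k+\E\big|\E[X_{k+1}-X_k\,|\,U]\big|\\
&\le e_k+\E\big|\E[X_{k+1}-X_k\,|\,X_0,\dots,X_k]\big|.
\end{align*}
The last step holds because $U$ is a function of $X_0,\dots,X_k$ and of variables independent of $X$. Since $e_0=0$, we obtain $e_k\le\epsilon_{t_k}(X)$. The coupling is causal by construction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:proj} for general $\T$}\label{sec:projgeneral}
We use the finite intersection property, as is customary in proofs of Kellerer's theorem; see \cite{BHS}.

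\begin{proof}
Let $\mathcal K$ be the set of laws of pairs $(X,Y)$ in which $X$ has the given law, $Y\in\Pi(\mu)$ and $Y_0=X_0$. It is compact by Lemma \ref{lem:compact}. For a finite set $S\subseteq\T$ containing $0$, let $\mathcal K_S\subseteq\mathcal K$ be defined by the conditions
\begin{equation}\label{eq:closed}
\E[h\,(Y_t-Y_s)]=0,\qquad\E[h\,(X_s-Y_s)]\le\epsilon_s(X),\qquad\E[h\,g(X)]=0.
\end{equation}
Here $s\le t$ range over $S$, $h$ ranges over the continuous functions of $(Y_r)_{r\in S,\,r\le s}$ with $|h|\le1$, and $g$ ranges over the bounded measurable functions with $\E[g(X)\,|\,\F^X_s]=0$.

The first two conditions are closed because the one-dimensional marginals are fixed and integrable. The third is closed because the law of $X$ is fixed, so that $g$ can be approximated in $L^1$ by bounded continuous functions of finitely many coordinates, uniformly on $\mathcal K$.

The set $\mathcal K_S$ is non-empty: perform the construction of Section \ref{sec:projfinite} along $S$, with $V_k$ independent of the whole process $X$, and put $Y_t:=X_t$ for $t\notin S$. Moreover, $\mathcal K_{S\cup S'}\subseteq\mathcal K_S\cap\mathcal K_{S'}$. Hence some law belongs to all $\mathcal K_S$. For this law, \eqref{eq:closed} extends by approximation to all $\F^Y_s$-measurable $h$ with $|h|\le1$. The three conditions then say that $Y$ is a martingale, that \eqref{eq:proj1} holds and that the coupling is causal.
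\end{proof}

\section{Proof of Theorem \ref{thm:transfer}}\label{sec:transfer}

As in \cite{W}, we first give $X$ the new marginals at the cost of a small drift, and then remove that drift. Transporting each marginal separately, as in \cite{GO,W}, only bounds the drift by a multiple of $\sum_tW_1(\mu_t,\nu_t)$, so we need a different first step. We construct a process $X'$ which is a dilation of $X$ up to a small error, and which moves with $X$ only as far as is needed to remain one. The construction uses the join of two laws in the convex order, for which see \cite{KR}.

\begin{lemma}\label{lem:lead}
Let $(X_k)_{k=0}^N$ be a martingale with marginals $\mu_k$, and let $\nu_0\preceq_c\dots\preceq_c\nu_N$. Put $w_k:=u_{\mu_k}-u_{\nu_k}$, $w_{-1}:=0$ and $\delta_k:=\sup_K(w_k-w_{k-1})(K)$. Then $X$ can be coupled with a process $X'\in\Pi(\nu)$ such that, for all $k$,
\begin{align}
\E\big|\E[X'_k\,|\,X_0,\dots,X_k]-X_k\big|&\le\delta_0+\dots+\delta_k,\label{eq:lead1}\\
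\E\big|\E[X'_{k+1}-X'_k\,|\,X'_0,\dots,X'_k]\big|&\le\delta_{k+1}\qquad(k<N).\label{eq:lead2}
\end{align}
\end{lemma}

\begin{proof}
Let $(X_0,X'_0)$ have law $\gamma(\mu_0,\nu_0)$, with $\gamma$ from Lemma \ref{lem:strassen}. As $\delta_0=d(\mu_0,\nu_0)$, this gives \eqref{eq:lead1} for $k=0$.

Suppose that both processes have been constructed up to time $k$, and write $\omega=(X_0,\dots,X_k)$. Let $\alpha_\omega$ be the conditional law of $X'_k$ given $\omega$. Denote its mean by $\bar\alpha_\omega$ and put $e_\omega:=|\bar\alpha_\omega-X_k|$. Let $\pi_\omega$ be the conditional law which $X_{k+1}$ must have given $\omega$; its mean is $X_k$. Consider
\[
v_\omega:=\max\{u_{\alpha_\omega},\ u_{\pi_\omega}-e_\omega\}.
\]
This function is convex. As $|K|\to\infty$, we have $u_{\alpha_\omega}(K)=|K-\bar\alpha_\omega|+o(1)$ and $u_{\pi_\omega}(K)-e_\omega\le|K-\bar\alpha_\omega|+o(1)$. Hence $v_\omega$ is the potential of a law $\beta_\omega$ with mean $\bar\alpha_\omega$, which depends measurably on $\omega$. By definition,
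\begin{equation}\label{eq:join1}
\alpha_\omega\preceq_c\beta_\omega,\qquad d(\pi_\omega,\beta_\omega)\le e_\omega .
\end{equation}
Jensen's inequality gives $u_{\alpha_\omega}(K)\ge|K-X_k|-e_\omega$ and $u_{\pi_\omega}(K)\ge|K-X_k|$. Therefore
\begin{equation}\label{eq:join2}
u_{\beta_\omega}(K)-u_{\alpha_\omega}(K)=\big(u_{\pi_\omega}(K)-e_\omega-u_{\alpha_\omega}(K)\big)^+\le u_{\pi_\omega}(K)-|K-X_k|.
\end{equation}
The accumulated error $e_\omega$ does not appear on the right side, so it will not be amplified. Let $\beta:=\E[\beta_\omega]$. Taking expectations in \eqref{eq:join2} shows that $\beta\in\mathcal P_1(\R)$ and
\begin{equation}\label{eq:join3}
u_\beta\le u_{\nu_k}+u_{\mu_{k+1}}-u_{\mu_k}\le u_{\nu_{k+1}}+\delta_{k+1}.
\end{equation}

We now draw three random variables in turn, each with fresh randomness.
\begin{enumerate}[(a)]
\item Given $(\omega,X'_k)$, draw $Z$ so that the conditional law of $(X'_k,Z)$ given $\omega$ is $\gamma(\alpha_\omega,\beta_\omega)$. Then $Z$ has law $\beta$, and \eqref{eq:join1} gives $\E[Z\,|\,\omega,X'_0,\dots,X'_k]=X'_k$.
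\item Given $(\omega,Z)$, draw $X_{k+1}$ so that the conditional law of $(X_{k+1},Z)$ given $\omega$ is $\gamma(\pi_\omega,\beta_\omega)$. Then $(X_0,\dots,X_{k+1})$ has the required law, and \eqref{eq:join1} gives $\E|\E[Z\,|\,\omega,X_{k+1}]-X_{k+1}|\le\E[e_\omega]$.
\item Given $Z$, draw $X'_{k+1}$ so that $(Z,X'_{k+1})$ has law $\gamma(\beta,\nu_{k+1})$. Given all earlier variables, $X'_{k+1}$ has mean $Z+b(Z)$ for a function $b$, and $\E|b(Z)|\le\delta_{k+1}$ by \eqref{eq:join3}.
\end{enumerate}
By (a) and (c), the conditional expectation in \eqref{eq:lead2} equals $\E[b(Z)\,|\,X'_0,\dots,X'_k]$, which proves \eqref{eq:lead2}. By (b) and (c), the left side of \eqref{eq:lead1} at time $k+1$ is at most $\E[e_\omega]+\delta_{k+1}$. As $\E[e_\omega]$ is the left side of \eqref{eq:lead1} at time $k$, the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
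Let $S\subseteq\T$ be finite with $0\in S$. Apply Lemma \ref{lem:lead} along $S$. Then apply the construction of Section \ref{sec:projfinite} to $X'$, whose marginals form a peacock. We obtain a martingale $(Y_t)_{t\in S}$ with marginals $\nu_t$, such that for $t\in S$
\[
\E\big|\E[X'_t\,|\,X_t]-X_t\big|\le\Delta_t(\mu,\nu),\qquad\E\big|\E[X'_t\,|\,Y_t]-Y_t\big|\le\Delta_t(\mu,\nu).
\]
Lemma \ref{lem:dist}, applied to $(X'_t,X_t)$ and to $(X'_t,Y_t)$, and the triangle inequality give \eqref{eq:transfer} for $t\in S$.

Extend this coupling to $\T$ by drawing $(Y_t)_{t\in S}$ from its conditional law given $(X_t)_{t\in S}$, and taking $Y_t$ independent with law $\nu_t$ for $t\notin S$. The couplings of $X$ with elements of $\Pi(\nu)$ form a compact set. In it, the martingale property along $S$ and \eqref{eq:transfer} for $t\in S$ are closed conditions. We conclude by the finite intersection property, as in Section \ref{sec:projgeneral}. The last assertion follows from $d(\nu_t,\mu_t)\le\Delta_1(\nu,\mu)$.
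\end{proof}

\section{Proofs of the remaining results of Section \ref{sec:main}}\label{sec:rest}

\begin{proof}[Proof of Corollary \ref{cor:hedge}]
The upper bound holds because martingales have no drift. For $X\in\Pi(\mu)$, Theorem \ref{thm:proj} gives
\[
C(\mu)\le\E[c(X)]+\sqrt{|I|\,\epsilon_1(X)}\le\E[c(X)]+\kappa\,\epsilon_1(X)+\frac{|I|}{4\kappa}.
\]
Next, $\kappa\,\epsilon_1(X)$ is the supremum of $-\sum_k\E[H_k\,(X_{t_{k+1}}-X_{t_k})]$ over continuous functions $H_k$ of $(X_{t_0},\dots,X_{t_k})$ with $|H_k|\le\kappa$. Since $\Pi(\mu)$ is compact and convex, the minimax theorem allows us to exchange this supremum with the infimum over $X$. For fixed $H$, multi-marginal Kantorovich duality for continuous costs on compact spaces \cite{Kel2} expresses the infimum as the supremum over $(\psi_k)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nested}]
Let $n\ge3$ and $q:=n^{-1/2}$. We construct a Markov chain $X$ on $\{0,\dots,n\}$, and obtain $X^n$ by dividing it by $n$ and placing its dates in $[0,1]$. Initially each interior site has mass $1/n$ and each endpoint has mass $1/(2n)$. There are $n^2$ rounds, each consisting of a sweep followed by a shuffle.
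\begin{itemize}
\item The \emph{sweep} has steps $j=1,\dots,n-1$. In step $j$ only the site $j$ is active. It sends mass $j(n-j)/(4n^3)$ to each of $j\pm1$.
\item In the \emph{shuffle}, a particle at an interior site moves to each neighbouring interior site with probability $q/2$.
\end{itemize}
A sweep lowers the mass of every interior site by $1/(2n^3)$. Between sweeps the interior sites thus have a common mass in $[1/(2n),1/n]$. In particular, a particle at the active site moves with probability at most $1/4$. The steps of a sweep are martingale steps and a shuffle preserves the law, so the marginals form a peacock. Drift arises only in shuffles, at the sites $1$ and $n-1$. Hence $\epsilon_1(X)\le qn$ and $\epsilon_1(X^n)\le q$.

Let $Y$ be a martingale with the same marginals, bicausally coupled to $X$, and put $Z:=X-Y$. In the joint filtration $X$ keeps its transition probabilities and $Y$ is a martingale. By Lemma \ref{lem:forced}, $Y$ does not move in shuffles, and in a sweep it moves only from the active site. With $\sgn0=0$,
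\[
|Z_{k+1}|-|Z_k|\ge\sgn(Z_k)(Z_{k+1}-Z_k)+\mathbf 1_{\{Z_k=0\ne Z_{k+1}\}}.
\]
Summing over $k$, the expected number of departures of $Z$ from $0$ is at most $n+qn\le2n$.

Let $A$ be the expected number of sweep steps at which $X$ and $Y$ are both at the active site. Given such an event, with probability at least $3q/8$ the chain $X$ stays where it is and then moves in the next shuffle. This can happen at most once per round. It forces $Z$ to leave $0$ in that round: at once if $Y$ moves, and in the shuffle otherwise. Thus $3qA/8\le2n$, and so $A\le6n/q$.

The expected number of moves of $X$ in sweeps is
\[
n^2\sum_{j=1}^{n-1}\frac{j(n-j)}{2n^3}=\frac{n^2-1}{12}.
\]
Each of them changes $Z$ by $\pm1$, unless $Y$ is at the active site too. At the final date $N$ we therefore have
\[
\E[Z_N^2]\ge\sum_k\E[(Z_{k+1}-Z_k)^2]-2n\,\epsilon_1(X)\ge\frac{n^2-1}{12}-\frac{6n}q-2qn^2 .
\]
Dividing by $n^2$ proves the claim.
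\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:holder}]
Integrate the square of \eqref{eq:transfer} with respect to $m$, use the Lipschitz property of $c$, and exchange the roles of $\mu$ and $\nu$. This gives \eqref{eq:intro2}.

For sharpness let $\T=\{0,1\}$, let $m$ be uniform and let $c(x)=-|x_1-x_0|/2$. Let $\mu_0=\mu_1=\nu_0$ be uniform on $\{1/n,\dots,n/n\}$, and obtain $\nu_1$ by adding an independent symmetric $\pm1/n$ step. All supports lie in $[0,2]$ and $\D(\mu,\nu)=n^{-2}$, whereas $C(\mu)=0$ and $C(\nu)\le-1/(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
(i) The process $X\circ\theta_n$ belongs to $\M(\mu\circ\theta_n)$. Lemma \ref{lem:dist} gives
\[
\E|X^I_{\theta_n(t)}-X^I_t|^2\le|I|\,W_1(\mu_{\theta_n(t)},\mu_t)\to0.
\]
Let $Y^n\in\M(\mu^n)$ be coupled to $X\circ\theta_n$ as in Theorem \ref{thm:transfer}. By \eqref{eq:cond}, and because $d(\mu^n_t,\mu_{\theta_n(t)})\to0$, we have $\E|X^I_{\theta_n(t)}-(Y^n_t)^I|^2\to0$ for all $t$ and $I$. Since the marginals at each date are tight, (i) follows.

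(ii) By (i) and Lemma \ref{lem:cost}, $\limsup_nC(\mu^n)\le\E[c(X)]$ for every $X\in\M(\mu)$. Conversely, pass to a subsequence along which $C(\mu^n)$ tends to its lower limit, and choose $Y^n\in\M(\mu^n)$ with $\E[c(Y^n)]\le C(\mu^n)+1/n$. By Lemma \ref{lem:cost} the lower limit equals $\E[c(Y)]$ for some $Y\in\M(\mu)$, so it is at least $C(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
If $\M(\mu)=\{X\}$, then by Lemma \ref{lem:cost} every subsequence of $(C(\mu^n))$ has $\E[c(X)]$ as a cluster point. So (ii) implies (i).

For the converse we construct peacocks $\mu^n$ as in (i) for which $\M(\mu^n)$ is a singleton. This suffices. Indeed, the values for the costs $c$ and $-c$ then add up to $0$ at each $\mu^n$. If $c$ separates two elements of $\M(\mu)$, they add up to a negative number at $\mu$, so convergence fails for $c$ or for $-c$.

The construction is a lattice version of the balayage scheme of \cite{CW}. Assume $I=[0,1]$, put $h:=1/n$ and consider the grid $x_j=jh$. To \emph{topple} an interior site $x_j$ of a law $\alpha$ on the grid means to move half of its mass to each neighbour. This raises $u_\alpha(x_j)$ by $h\,\alpha(\{x_j\})\le h$ and leaves $u_\alpha$ unchanged at all other grid points. Choose $0=t_0<\dots<t_N=1$ with $u_{\mu_{t_{k+1}}}-u_{\mu_{t_k}}\le h$. We construct laws $\alpha_k$ on the grid, with the same mean as $\mu_0$, such that
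\begin{equation}\label{eq:inv}
|u_{\alpha_k}-u_{\mu_{t_k}}|\le h\qquad\text{on the grid}.
\end{equation}

Let $u_{\alpha_0}$ interpolate $u_{\mu_0}$ linearly between the grid points. Given $\alpha_k$, start with $\alpha=\alpha_k$ and write $f:=u_{\mu_{t_{k+1}}}-u_\alpha$. As long as there is an interior site with $f(x_j)>0$ and $\alpha(\{x_j\})\ge h^2$, topple one such site. Each toppling increases the variance by at least $h^4$, so the procedure stops at some law $\alpha_{k+1}$. The bound $f\ge-h$ on the grid is preserved throughout. At the end, wherever $f(x_j)>0$,
\[
f(x_{j-1})-2f(x_j)+f(x_{j+1})\ge-2h\,\alpha_{k+1}(\{x_j\})>-2h^3 .
\]
The second differences of $hx(1-x)$ equal $-2h^3$, and $f(0)=f(1)=0$. Hence $f(x)-hx(1-x)$ cannot have a positive maximum on the grid. So $f\le h/4$, and \eqref{eq:inv} holds for $k+1$.

Define $\mu^n$ on $[t_k,t_{k+1}]$ by performing these topplings in consecutive time intervals. In each of them, place the two halves at $x_j\pm r$ and let $r$ increase continuously from $0$ to $h$. Then $\mu^n$ is a weakly continuous peacock. By \eqref{eq:inv} and monotonicity in time, $|u_{\mu^n_t}-u_{\mu_t}|$ is at most $2h$ on the grid, and hence at most $3h$ everywhere. The map $\alpha\mapsto u_\alpha$ is a continuous injection on the compact set of laws on $I$, so $\sup_tW_1(\mu^n_t,\mu_t)\to0$.

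Finally, if $s<t$ belong to the same toppling interval, then $\mu^n_t$ does not charge $\{u_{\mu^n_s}<u_{\mu^n_t}\}$. Any finite set of dates can be enlarged by the endpoints of these intervals. Lemma \ref{lem:forced} therefore determines all finite-dimensional distributions of an element of $\M(\mu^n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
(i) Let $\mu_t:=(1-t/2)\,\mathrm{Leb}_{[0,1]}+(t/4)(\delta_0+\delta_1)$. Then $u_{\mu_t}=u_{\mu_0}+t\ell$, where $\ell(K):=(K(1-K))^+/2$. The set $\M(\mu)$ has at least two elements. The first waits at its starting point until an independent time, uniform on $[0,2]$, and then jumps to $0$ or $1$. The second is the diffusion $dX=\sqrt{X(1-X)}\,dB$ with uniform initial law, observed at time $-\log(1-t/2)$. Its marginals can be checked from the moment equations $\dot m_k=\binom k2(m_{k-1}-m_k)$.

Let $N:=n^3$, $\theta_n(t):=\lfloor Nt\rfloor/N$ and $x_j:=j/n$. We define a right-continuous step function $t\mapsto\mu^n_t$. The potential of $\mu^n_{k/N}$ interpolates that of $\mu_{k/N}$ linearly between the $x_j$, so each interior site has mass $a_k:=(1-k/(2N))/n\ge1/(2n)$. At time $(k+\frac12)/N$ we split each interior atom equally between $x_j\pm r_j$, where
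\[
r_j:=\frac{\ell(x_j)}{Na_k}\le\frac1{4n^2}.
\]
This raises the potential by a sum $T_k$ of tent functions, of heights $\ell(x_j)/N\le1/(8N)$ and total width at most $1/(2n)$. On the grid, the potential now agrees with that of $\mu^n_{(k+1)/N}$. Hence $\mu^n$ is a peacock, and by Lemma \ref{lem:forced} the set $\M(\mu^n)$ is a singleton. As in the previous proof, $C(\mu^n)\not\to C(\mu)$ for some Lipschitz cost depending on finitely many dates.

On the other hand, $\mu^n_t\to\mu_t$ for all $t$. Let $w_t:=u_{\mu_{\theta_n(t)}}-u_{\mu^n_t}$, and let $\hat\ell$ be the linear interpolation of $\ell$. The increments of $w$ are $w_0$, $-T_k$ and $T_k+(\ell-\hat\ell)/N$. All of them vanish outside $[0,1]$, and their $L^q$-norms add up to at most
\[
\|w_0\|_\infty+\|\ell-\hat\ell\|_\infty+\tfrac14(2n)^{-1/q}\longrightarrow0.
\]

(ii) Let $\mu_t:=(1-t)\delta_0+(t/2)(\delta_{-1}+\delta_1)$ and
\[
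\mu^n_t:=\Big(1-\frac1n\Big)\mu_t+\frac1{2n}(\delta_{-1/2}+\delta_{1/2}).
\]
Then $\D(\mu,\mu^n)\le3/(2n)$. The cost $c(x):=\inf_t\big||x_t|-\frac12\big|$ is $1$-Lipschitz for the uniform norm, and $C(\mu)=1/2$. Consider the Markov chain with initial law $\mu^n_0$ which jumps from $0$ to each of $\pm1/2$ at rate $1/(1-t)$, jumps from $\pm1/2$ to each of $0$ and $\pm1$ at rate $n-1$, and is absorbed at $\pm1$. It is a bounded martingale, and we extend it to $t=1$ by its limit. By the forward equation its marginals are $\mu^n$. As $\mu^n_1(\{0\})=0$, almost every path visits $\pm1/2$. Hence $C(\mu^n)=0$.
\end{proof}

\appendix
\section{Proofs of the generic results}

\begin{proof}[Proof of Lemma \ref{lem:dist}]
For $K\ne\eta$, the quantity
\[
|\xi-K|-|\eta-K|-\sgn(\eta-K)(\xi-\eta)
\]
equals $2|\xi-K|$ if $K$ lies between $\xi$ and $\eta$, and vanishes otherwise. Its integral over $K\in I$ is therefore at least $|\xi^I-\eta^I|^2$. For each $K$ its expectation is at most $u_\alpha(K)-u_\beta(K)+a$.
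\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:strassen}]
By the duality for barycentric costs in \cite{GRST}, the infimum of $\E|\E[\eta\,|\,\xi]-\xi|$ over all couplings of $\alpha$ and $\beta$ equals the supremum of $\int\varphi\,d(\alpha-\beta)$ over convex $1$-Lipschitz functions $\varphi$ that are bounded from below. Such a function can be written as
\[
\varphi(x)=\varphi(0)+sx+\int(|x-K|-|K|)\,\rho(dK),\qquad\rho\ge0,\quad|s|+\rho(\R)\le1.
\]
Letting $K\to\pm\infty$ shows that the means of $\alpha$ and $\beta$ differ by at most $d(\alpha,\beta)$. So the supremum is at most $d(\alpha,\beta)$.

Consider the triples $(\alpha,\beta,\pi)$ such that $\pi$ couples $\alpha$ and $\beta$ and $\int h(x)(y-x)\,d\pi\le d(\alpha,\beta)$ for all continuous $h$ with $|h|\le1$. They form a closed set for $W_1$. Its sections over $(\alpha,\beta)$ are compact. They are non-empty, because the infimum above is attained by lower semicontinuity. A Borel set with non-empty compact sections has a Borel selector \cite[Theorem 18.18]{Kec}.
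\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
For each finite subset of $J$, the admissible joint laws form a compact set by Prokhorov's theorem. The consistent families form a closed subset of the product of these sets, which is compact by Tychonoff's theorem. Kolmogorov's extension theorem identifies these families with laws on $\R^J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
A convergent subnet exists by Lemma \ref{lem:compact}. Its limit $Y$ has marginals $\mu$ and is a martingale by uniform integrability. By \cite[Theorem 6.9]{Vil} it suffices to show that the laws of $Y^n$ on $L^p(m)$ converge to that of $Y$ in $W_p$.

Let $I=[-R,R]$. By the convex order,
\[
\E\|Y^n-(Y^n)^I\|_{L^p(m)}^p\le\int\big((|x|-R)^+\big)^p\,\mu^n_1(dx),
\]
which is small for large $R$, uniformly in $n$. The functions $f_n(t):=\int_Iu_{\mu^n_t}\,dK$ are non-decreasing and uniformly bounded, and converge pointwise to $f(t):=\int_Iu_{\mu_t}\,dK$. Given $\delta>0$, choose a Borel map $\tau:\T\to\T$ with finite range and $|f\circ\tau-f|\le\delta$. Put $\Phi(x)_t:=x^I_{\tau(t)}$. By Lemma \ref{lem:dist} and dominated convergence,
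\[
\limsup_n\E\|(Y^n)^I-\Phi(Y^n)\|_{L^2(m)}^2\le\lim_n\int|f_n\circ\tau-f_n|\,dm\le\delta .
\]
As these paths are bounded by $R$, the corresponding $L^p$-error is also small for small $\delta$. Both estimates hold for $Y$ as well. Finally, $\Phi$ is a bounded continuous function of finitely many coordinates with values in $L^p(m)$. So $\Law(\Phi(Y^n))\to\Law(\Phi(Y))$ in $W_p$ along the subnet, and the triangle inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:forced}]
For $K\notin O$ we have $\E|Y_t-K|=\E|Y_s-K|=\E[\sgn(Y_s-K)(Y_t-K)]$. Hence, almost surely, $Y_s\le K$ implies $Y_t\le K$, and $Y_s\ge K$ implies $Y_t\ge K$. Apply this to a countable dense subset of $\R\setminus O$ which contains the finite endpoints of all components of $O$. It follows that $Y_t=Y_s$ if $Y_s\notin O$, and that $Y_t\in[a,b]$ if $Y_s$ lies in a bounded component $(a,b)$. If $\mu_t(O)=0$, then in the second case $Y_t\in\{a,b\}$, and the martingale property fixes the two conditional probabilities.
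\end{proof}

\begin{thebibliography}{99}
\bibitem{BP} J. Backhoff-Veraguas and G. Pammer. Stability of martingale optimal transport and weak optimal transport. \emph{Ann. Appl. Probab.} 32 (2022).
\bibitem{BHP} M. Beiglb\"ock, P. Henry-Labord\`ere and F. Penkner. Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.} 17 (2013).
\bibitem{BHN} M. Beiglb\"ock, D. Hobson and D. Norgilas. The potential of the shadow measure. \emph{Electron. Commun. Probab.} 27 (2022).
\bibitem{BHS} M. Beiglb\"ock, M. Huesmann and F. Stebegg. Root to Kellerer. \emph{S\'eminaire de Probabilit\'es XLVIII} (2016).
\bibitem{BJMP} M. Beiglb\"ock, B. Jourdain, W. Margheriti and G. Pammer. Approximation of martingale couplings on the line in the adapted weak topology. \emph{Probab. Theory Related Fields} 183 (2022).
\bibitem{BJ} M. Beiglb\"ock and N. Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.} 44 (2016).
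\bibitem{BLO} M. Beiglb\"ock, T. Lim and J. Ob{\l}\'oj. Dual attainment for the martingale transport problem. \emph{Bernoulli} 25 (2019).
\bibitem{BNT} M. Beiglb\"ock, M. Nutz and N. Touzi. Complete duality for martingale optimal transport on the line. \emph{Ann. Probab.} 45 (2017).
\bibitem{BWZZ} J. Blanchet, J. Wiesel, E. Zhang and Z. Zhang. Empirical martingale projections via the adapted Wasserstein distance. arXiv:2401.12197.
\bibitem{BHJ} M. Br\"uckerhoff, M. Huesmann and N. Juillet. Shadow martingales: a stochastic mass transport approach to the peacock problem. \emph{Electron. J. Probab.} 27 (2022).
\bibitem{BrJ} M. Br\"uckerhoff and N. Juillet. Instability of martingale optimal transport in dimension $d\ge2$. \emph{Electron. Commun. Probab.} 27 (2022).
\bibitem{CW} R. V. Chacon and J. B. Walsh. One-dimensional potential embedding. \emph{S\'eminaire de Probabilit\'es X} (1976).
\bibitem{GHT} A. Galichon, P. Henry-Labord\`ere and N. Touzi. A stochastic control approach to no-arbitrage bounds given marginals, with an application to lookback options. \emph{Ann. Appl. Probab.} 24 (2014).
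\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.} 273 (2017).
\bibitem{GO} G. Guo and J. Ob{\l}\'oj. Computational methods for martingale optimal transport problems. \emph{Ann. Appl. Probab.} 29 (2019).
\bibitem{GTT} G. Guo, X. Tan and N. Touzi. Tightness and duality of martingale transport on the Skorokhod space. \emph{Stochastic Process. Appl.} 127 (2017).
\bibitem{HTT} P. Henry-Labord\`ere, X. Tan and N. Touzi. An explicit martingale version of the one-dimensional Brenier's theorem with full marginals constraint. \emph{Stochastic Process. Appl.} 126 (2016).
\bibitem{JM} B. Jourdain and W. Margheriti. One dimensional martingale rearrangement couplings. \emph{ESAIM Probab. Stat.} 26 (2022).
\bibitem{JP} B. Jourdain and G. Pammer. An extension of martingale transport and stability in robust finance. arXiv:2304.09551.
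\bibitem{KTT} S. K\"allblad, X. Tan and N. Touzi. Optimal Skorokhod embedding given full marginals and Az\'ema--Yor peacocks. \emph{Ann. Appl. Probab.} 27 (2017).
\bibitem{Kec} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{Kel} H. G. Kellerer. Markov-Komposition und eine Anwendung auf Martingale. \emph{Math. Ann.} 198 (1972).
\bibitem{Kel2} H. G. Kellerer. Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete} 67 (1984).
\bibitem{KR} R. P. Kertz and U. R\"osler. Complete lattices of probability measures with applications to martingale theory. \emph{IMS Lecture Notes Monogr. Ser.} 35 (2000).
\bibitem{Low} G. Lowther. Fitting martingales to given marginals. arXiv:0808.2319.
\bibitem{MW} F. Mattesini and J. Wiesel. On the continuity of martingale optimal transport in higher dimensions. arXiv:2611.16429.
\bibitem{Str} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36 (1965).
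\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{W} J. Wiesel. Continuity of the martingale optimal transport problem on the real line. \emph{Ann. Appl. Probab.} 33 (2023). Numbering refers to the arXiv version.
\end{thebibliography}

\end{document}
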